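# Two Channels and No Exclusion Set: Optimal Approximation by Triple-Symmetry Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Triple-symmetry networks (TSNets) respect permutations of nodes, features and labels. Finkelshtein, Ceylan, Bronstein and Levie proved that they are universal on compact domains that avoid an exclusion set, without bounding their size. This leaves a basic question: *how large must a TSNet be, on an arbitrary domain?* We show that two channels with leaky ReLU approximate every continuous target that respects color refinement, on every compact domain. No TSNet can approximate any other target, and one channel is not enough. Our main theorem then determines the depth. On a domain with covering numbers of order $r^{-k}$, error $\varepsilon$ for targets of smoothness $s$ requires depth $\Theta(\varepsilon^{-k/2s})$, for all real $k,s>0$. There is no logarithmic loss, and no wider architecture uses fewer weights by more than a constant factor. ReLU attains the same rate with three channels.

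## 1 Introduction

A node classifier that transfers between datasets cannot depend on how nodes, features or classes are numbered. Finkelshtein et al. [1] derived TSNets from this requirement and used them to build graph foundation models. Their main result [1, Theorem 4.3] says that TSNets approximate every continuous function with these symmetries on a compact invariant domain, provided the domain misses an exclusion set $\mathcal E$.

Two things are missing from this guarantee. First, $\mathcal E$ contains common inputs: all those in which two classes have equally many revealed labels, and all those with two centered feature columns. Second, the theorem bounds neither width nor depth. We therefore ask: *what is the smallest TSNet that reaches a given accuracy when no input is excluded?*

**Contributions.**

- **Minimal width on every domain.** Two channels approximate everything that TSNets of any width can approximate, whatever the numbers of nodes, features and labels. One channel does not (Section 4.1).
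- **Optimal depth at that width.** On every compact domain, the required depth is the square root of a covering number, up to logarithmic factors. When covering numbers grow like a power, we determine the depth up to a constant (Section 4.2).
- **A recipe for narrow networks.** We convert Boolean circuits with lookup tables into two-channel TSNets. A table with $n$ entries costs $O(\sqrt n)$ layers, and the error is controlled uniformly over real inputs (Section 5).

## 2 Background: Matrices, Networks, and Colors

**Matrices and symmetries.** Fix $N,F,C\ge1$. An input $X\in\mathbb R^\Omega$ is indexed by the *cells* $\Omega=[N]\times[F+C]$, and $d=|\Omega|$. The first $F$ columns form the feature block, and the others form the label block $\Omega_C$. The group $G=S_N\times S_F\times S_C$ permutes the rows, and the columns within each block. A *target* is a map with values in $\mathbb R^{\Omega_C}$. All vector norms are maximum norms, and scalar functions act on matrices entrywise.

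**Networks.** Let $\mathcal A$ be the algebra of $G$-equivariant linear maps on $\mathbb R^\Omega$. It is spanned by the identity and the row, column and global sums, composed on both sides with block projections [1, Proposition 4.1]. An *affine layer* connects each input channel to each output channel by an element of $\mathcal A$. It then adds a bias that is constant on each block of each channel. Biases are also used in the proof in [1]; without them, ReLU networks are positively homogeneous.

A TSNet alternates affine layers with a continuous entrywise activation. It has one input channel and returns the label block of one output channel. Its *depth* is the number of affine layers, and its *width* is the largest number of channels. We write $\lambda(t)=\max(t,at)$ for leaky ReLU, with $a\in(0,1)$ fixed.

**The exclusion set.** The set $\mathcal E$ of [1] consists of the matrices with two equal row sums, or with two equal column sums within a block.

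**Colors.** Let $\chi^0(X,c)$ record the block of the cell $c$ and the value $X_c$. Let $\chi^{t+1}(X,c)$ record $\chi^t(X,c)$ and the multisets of $\chi^t(X,\cdot)$ over the row of $c$, the column of $c$, and all of $\Omega$. Write $(X,c)\equiv(X',c')$ if these colors agree for all $t$. A target $f$ *respects colors* if, throughout its domain,
$$(X,c)\equiv(X',c')\quad\Longrightarrow\quad f(X)_c=f(X')_{c'}.$$
Such a target is equivariant.

**Smoothness and covering numbers.** For $s>0$, let $q=\lceil s\rceil-1$. A target on $\mathbb R^\Omega$ has $C^s$ norm at most one if its derivatives of order at most $q$ are bounded by one, and those of order $q$ are $(s-q)$-Hölder with constant one. Let $\mathcal H^s$ be the set of such targets that respect colors. Let $\mathcal N(K,r)$ be the least number of closed balls of radius $r$ that cover $K$.

Unless stated otherwise, the constants in $\lesssim$ and $O(\cdot)$ depend only on $N,F,C,s,a$.

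## 3 Related Work

**Universality of equivariant networks.** Layers for row and column symmetries go back to Hartford et al. [2]. Exclusion sets appear in [3], [1] and, for weight spaces, [4]. Another line of work proves universality relative to what an architecture can separate [5, 6, 7]. The equivalence of (i) and (ii) in Theorem 4.1 is a statement of that known kind. Those results give no rates and leave the width unbounded. Li, Lin and Shen [8] prove universality in $L^p$ for equivariant residual networks.

**Rates for equivariant networks.** The closest quantitative work is by Siegel et al. [9]. They treat DeepSets, Sumformers, Transformers and several invariant models. For $s\le1$ they obtain $\varepsilon^{-k/2s}$ parameters up to logarithmic factors, where $k$ is an ambient or intrinsic dimension. Bhattacharyya [10] compiles networks for Weisfeiler–Leman invariant functions of Boolean inputs into symmetric circuits. We use the strategy of [10] for reconstructing an equivalent input.

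**Deep and narrow networks.** For fully connected networks on a cube, the exponent $d/2s$ is known to be optimal [11, 12, 13]. It is obtained by bit extraction [14]. The minimal ReLU width for scalar targets is $d+1$ [15], and Liu and Chen [16] reach the optimal uniform rate for continuous functions at width $d+11$. These constructions address each input coordinate separately, which a TSNet layer cannot do.

## 4 Optimal Approximation With Triple Symmetries

We first identify the targets that can be approximated and the width they need. We then determine the depth. Proofs are in the appendices.

### 4.1 Universality With Two Channels

**Theorem 4.1.** *Let $K\subset\mathbb R^\Omega$ be compact, let $f:K\to\mathbb R^{\Omega_C}$ be continuous, and let $\sigma$ be continuous and not a polynomial. The following are equivalent.*

*(i) $f$ is a uniform limit of TSNets with activation $\sigma$.*

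*(ii) $f$ respects colors.*

*(iii) $f$ is a uniform limit of leaky ReLU TSNets of width two.*

Condition (ii) cannot be weakened to equivariance. Take zero features and, as $4\times4$ label blocks, the biadjacency matrices of an 8-cycle and of two 4-cycles. These inputs lie in different orbits, but all their cells with entry one are equivalent.

**Proposition 4.2.** *If $K$ has nonempty interior, some smooth target that respects colors has uniform distance at least $1/2$ on $K$ from every TSNet of width one with a monotone activation.*

### 4.2 A Sharp Approximation Theorem

Let $L_s(K,\varepsilon)$ be the least $L$ such that every $f\in\mathcal H^s$ is within $\varepsilon$, uniformly on $K$, of a leaky ReLU TSNet of width two and depth at most $L$.

**Theorem 4.3 (main theorem).** *Let $K\subset[0,1]^\Omega$ be any nonempty compact set, let $s>0$, and let $0<\varepsilon\le1/2$. Put $J=\lceil s^{-1}\log_2(1/\varepsilon)\rceil$ and $n_j=\mathcal N(K,2^{-j})$. Then*
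$$\sqrt{n_J}\ \lesssim\ L_s(K,\varepsilon)\ \lesssim\ \sum_{j=0}^{J}(J-j+1)\sqrt{n_j}\ +\ J^{10}.\tag{1}$$
*In particular, if $\mathcal N(K,r)=\Theta(r^{-k})$ for some real $k>0$, then, with constants that may also depend on $K$,*
$$L_s(K,\varepsilon)=\Theta\big(\varepsilon^{-k/2s}\big).$$
*The upper bound also holds for ReLU at width three. Conversely, consider a ReLU or leaky ReLU TSNet architecture of any width and depth. If it approximates all of $\mathcal H^s$ within $\varepsilon$ on $K$, it has $\gtrsim\sqrt{n_J}$ weights.*

A network of width two and depth $L$ has $O(L)$ weights. For power-law covering numbers, minimal width is therefore compatible with the optimal order of weights.

The whole cube has $k=N(F+C)$. The classification domain, with features in $[0,1]$ and each label row one-hot or zero, has $k=NF$. The theorem covers both domains in full, including their intersections with $\mathcal E$.

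The color condition is automatic on the domains of [1], and on more. Let $\mathcal U$ be the open invariant set of matrices in which no row can be turned into another by permuting entries within the two blocks. It contains the complement of $\mathcal E$ and imposes no condition on column sums.

**Corollary 4.4.** *Let $K\subset\mathcal U$ be compact and invariant. Leaky ReLU TSNets of width two approximate every continuous equivariant target on $K$. Suppose also that the target is the restriction of an equivariant map of finite $C^s$ norm, and that $\mathcal N(K,r)=O(r^{-k})$ with $k>0$. Then depth $O(\varepsilon^{-k/2s})$ suffices, with a constant that may also depend on $K$ and that norm. The value $k=d$ is always admissible.*

**Relations to the literature.** Theorem 4.1 and Corollary 4.4 contain the universality theorem of [1]. Theorem 4.3 replaces it with matching upper and lower bounds that need no exclusion set. Compared with the rates of [9] for other architectures, it covers every smoothness, has no logarithmic loss for power-law covering numbers, and uses two channels regardless of the input dimension.

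## 5 A Recipe for Two-Channel Networks

Both upper bounds reduce to a problem about bits. A *table circuit* is a Boolean circuit with gates of fan-in at most two and additional lookup gates. A lookup gate with $h$ inputs computes an arbitrary Boolean function and has *weight* $2^{h/2}$. The weight of the circuit is the total weight of its lookup gates. Its *size* is the number of its inputs, gates and wires. Numbers are written in fixed-point binary.

Let $p$ be the least power of two greater than $d$. Let $\mathbb G_m$ be the set of matrices in $[-1,1]^\Omega$ with entries in $(2^{-m}/p)\mathbb Z$.

**Proposition 5.1.** *Let $K\subset[0,1]^\Omega$ be compact, let $f:K\to\mathbb R^{\Omega_C}$, and let $m\ge1$ be an integer. Suppose a table circuit of size $S$ and weight $T$ computes a map $g:\mathbb G_m\times\Omega\to2^{-m}\mathbb Z\cap[-2,2]$ with*
$$|g(Z',c')-f(X)_c|\le\varepsilon\tag{2}$$
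*whenever $X\in K$, $c\in\Omega_C$, $Z\in\mathbb G_m$, $\|Z-X\|\le2^{-m}$ and $(Z',c')\equiv(Z,c)$. Then a leaky ReLU TSNet of width two and depth $O(S^2+T)$ is within $\varepsilon+2^{-m}$ of $f$ on $K$. The same holds for ReLU at width three.*

**Where does the computation take place?** One channel holds the input and the other holds the current answer, so no channel is free. We shrink the answer to a tiny scale, run the circuit reversibly in both channels, make a tiny update, and run the circuit backwards. This adapts Bennett's uncomputation [17] and the use of occupied registers by Ben-Or and Cleve [18].

**What happens where rounding is discontinuous?** We use several shifted grids, a device familiar from [11]. Each grid moves the answer toward its own prediction. Near its rounding boundaries it leaves both channels unchanged.

## 6 Conclusion

Two channels give TSNets their full approximation power, and on domains with power-law covering numbers they attain the optimal rate. As usual with bit extraction, the weights are unrestricted in size and precision. The shape $(N,F,C)$ is fixed, and our constants grow quickly with it. We leave open whether ReLU attains the same rate with two channels, and whether the logarithmic gap in (1) can be closed for irregular covering numbers.

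## A Properties of Color Equivalence

**Lemma A.1.**

*(a) If $(Z,c)\equiv(Z',c')$, then $Z'$ is a rearrangement of the entries of $Z$, and $(\phi(Z),c)\equiv(\phi(Z'),c')$ for every $\phi:\mathbb R\to\mathbb R$.*

*(b) The relation $\equiv$ is closed.*

*(c) Every TSNet respects colors.*

*(d) If $Z\in\mathcal U$ and $(Z,c)\equiv(Z',c')$, then some element of $G$ maps $(Z,c)$ to $(Z',c')$.*

*Proof.* (a) The color $\chi^1$ contains the multiset of entries. By induction, $\chi^t(Z,c)$ determines $\chi^t(\phi(Z),c)$.

(b) Let $(Z_i,c)\equiv(Z_i',c')$ with $Z_i\to Z$ and $Z_i'\to Z'$. Pass to a subsequence along which the pattern of equalities among the $2d$ entries is constant. These equalities persist in the limit. Hence a single function $\phi$ maps $Z_1$ to $Z$ and $Z_1'$ to $Z'$, and (a) applies.

(c) By induction, the channels at $c$ after $t$ layers are functions of $\chi^t(X,c)$.

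(d) Call the multiset of $\chi^0$ over a row its signature. The rows of $Z$ have distinct signatures. The color $\chi^2$ determines the multiset of all signatures, so we may permute the rows of $Z'$ to match those of $Z$. Now $\chi^2$ determines the row, the block and the column vector of a cell. Hence $\chi^3$ determines the multiset of column vectors in each block. We may therefore permute columns within blocks to make $Z'=Z$. The cells $c$ and $c'$ have the same row, block and column vector, so the permutation can be chosen to match them too. ∎

## B Proof of Proposition 5.1

**Proof strategy.** **(i)** We build invertible two-channel maps, including shears by rapidly oscillating functions. **(ii)** We run the table circuit in one real register per cell. **(iii)** We simulate that computation reversibly. **(iv)** We combine the results from the shifted grids.

### B.1 Reversible Maps

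Consider compositions of two-channel affine layers and at most $L$ maps $(u,v)\mapsto(\lambda(u),v)$. On a compact set, such a composition is a leaky ReLU network of width two and depth at most $L+1$, because a large bias carries $v$ through each activation. It is also a ReLU network of width three and the same depth, because $\lambda(t)=\mathrm{ReLU}(t)-a\,\mathrm{ReLU}(-t)$.

A bi-Lipschitz bijection of $(\mathbb R^\Omega)^2$ is *reversible of length at most $L$* if it and its inverse are locally uniform limits of such compositions. Length is subadditive under composition. Invertible affine layers have length zero. Applying $\lambda$ to one channel has length at most one, since $\lambda^{-1}(t)=-\lambda(-t)/a$.

Below, PL means continuous and piecewise linear, with finitely many breakpoints unless the function is called periodic. For PL $\phi$, let $\ell(\phi)$ be the least length of the shear
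$$(u,v)\mapsto(u,v+\phi(u)).$$
The quantity $\ell$ is subadditive. It is unchanged by nonzero scaling and by invertible affine changes of the argument. We use two further facts.

- If $\phi$ has $n$ breakpoints, then $\ell(\phi)\le2n$. Write $\phi$ as an affine function plus $\sum_i\alpha_i\lambda(t-t_i)$. For each $i$, replace $u$ by $\lambda(u-t_i)$, add $\alpha_iu$ to $v$, and undo the replacement.
- For $B\in\mathcal A$, adding $B\phi(u)$ to $v$ has length at most $2\ell(\phi)$. For invertible $B$, conjugate the shear by $v\mapsto Bv$. Every $B$ is a sum of two invertible elements of $\mathcal A$.

**Lemma B.1.** *Let $\phi,\psi$ be PL, and suppose $\psi\circ\phi$ vanishes at all breakpoints of $\phi$. Then $\phi'\cdot(\psi\circ\phi)$, extended by zero at those points, is PL, and*
$$\ell\big(\phi'\cdot(\psi\circ\phi)\big)\le2\ell(\phi)+\ell(\psi).$$

*Proof.* The vanishing condition gives continuity. For $\delta>0$, compose the three reversible updates
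$$v_1=\delta v+\phi(u),\qquad u_1=u-\delta\psi(v_1),\qquad v_2=\big(v_1-\phi(u_1)\big)/\delta.$$
On a compact set, $u_1=u+O(\delta)$. Moreover $v_2=v+\mu\,\psi(v_1)$, where $\mu$ is the average slope of $\phi$ between $u$ and $u_1$. If no breakpoint lies between these points, then $\mu=\phi'(u)$. Otherwise both $\psi(v_1)$ and $\psi(\phi(u))$ are $O(\delta)$. Thus $(u_1,v_2)$ converges locally uniformly to the required shear as $\delta\to0$. Conjugation by $v\mapsto-v$ gives its inverse. ∎

**Lemma B.2.** *Let $h$ be a 1-periodic PL function with rational breakpoints. For $n\ge2$, it agrees on $[-n,n]$ with a PL function $\phi$ satisfying $\ell(\phi)=O_h(\log^2n)$.*

*Proof.* Let $\Delta$ be the 1-periodic function equal to $t$ on $[-1/4,1/4]$ and to $1/2-t$ on $[1/4,3/4]$. For a positive integer $n$, let $\Delta_n$ equal $\Delta$ on $[-n,n]$ and zero elsewhere. If $h$ is odd and 1-periodic and $M$ is an even integer, then checking the two kinds of linear piece gives
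$$\Delta'(t)\,h(M\Delta(t))=h(Mt).\tag{3}$$

Apply Lemma B.1 to $\phi=\Delta_n$ and $\psi(y)=\Delta_n(4ny)$. At its breakpoints $\phi$ takes the values $0,\pm1/4$, where $\psi$ vanishes. By (3), the resulting function is $\Delta_{4n^2}(4nt)$. Hence
$$\ell(\Delta_{4n^2})\le3\,\ell(\Delta_n).$$
Starting from $n=2$, after $i$ iterations we reach $n\ge2^{2^i}$ with length $O(3^i)$. This proves the lemma for $\Delta$.

If $h$ is odd, it vanishes at $0$ and $\pm1/2$. Apply Lemma B.1 and (3) with $M=2$, taking $\psi(y)=h(2y)$ on $[-1/4,1/4]$ and zero elsewhere. This proves the lemma for odd $h$.

In general, the breakpoints lie in $\frac1b\mathbb Z$ for some integer $b\ge2$. Let $e$ be the periodic hat that equals one on $\mathbb Z$ and zero on the rest of $\frac1b\mathbb Z$. Then $h$ is a linear combination of translates of $e$, and
$$b\,e(t)-1=\sum_{i=0}^{b-1}\big(e(t)-e(t-i/b)\big).$$
The $i$-th summand is odd about $i/2b$, so the previous case applies. ∎

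### B.2 Computing in One Register

For $\nu=0,\dots,p-1$, define
$$\Gamma_\nu=2^{-m}(\mathbb Z+\nu/p),\qquad\gamma=2^{-m}/(6p).$$
Let $K_\nu$ be the compact set of those $X\in K$ whose entries all have distance at least $\gamma$ from $\Gamma_\nu$.

A *step program* on $K_\nu$ is a finite recursion
$$w^0=X,\qquad w^{t+1}=H_t(w^t),\qquad H_t(w)=A_tw+B_t\phi_t(w)+b_t.$$
Here $A_t,B_t\in\mathcal A$ and $b_t$ is a bias. The function $\phi_t$ is PL and is *locally constant* at every entry of $w^t$, for every $X\in K_\nu$. The *cost* of the program is $\sum_t(1+\ell(\phi_t))$.

**Lemma B.3.** *Under the hypotheses of Proposition 5.1, there is a step program on $K_\nu$ of cost $O(S^2+T)$ whose output $g_\nu(X)$ has entries in $2^{-m}\mathbb Z\cap[-2,2]$ and satisfies $|g_\nu(X)_c-f(X)_c|\le\varepsilon$ for $c\in\Omega_C$.*

*Proof.* Note that $m\le S$, since the size counts input bits.

**(1) Rounding.** Round each entry down to $\Gamma_\nu$, obtaining $Z\in\mathbb G_m$ with $\|Z-X\|\le2^{-m}$. On $K_\nu$ this is done by a staircase whose ramps are the intervals of radius $\gamma/2$ around the grid points. The staircase is the identity minus a periodic function, so this step costs $O(m^2)$ by Lemma B.2.

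After an affine rescaling, each cell holds a bit string, encoded as $\sum_{i\le W}z_i2^{-i}$. At every stage the length $W$ is the same for all cells and inputs. Appending zeros is free.

**(2) Gates and sums.** From now on the register takes finitely many values. A function of the first $h$ bits can therefore be realized by a PL function that is locally constant at these values and has $O(2^h)$ breakpoints. So one step of cost $O(2^h)$ can read the first $h$ bits, delete them if desired, and add any amount depending on them. In particular, moving the first bit to the end costs $O(1)$.

Append a field of zeros and rotate the string once in full. When a chosen bit outside the field comes first, we can add that bit to the field. By choosing $B_t$, we can instead add its row, column or global sum. Adding two bits to a two-bit field computes AND and XOR. Biases supply the constant one and the indicator of the label block. Thus a Boolean gate, a copy or a pooled sum of a bit costs $O(W)$.

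**(3) Lookups.** Pad the address of a lookup gate to $2h$ bits and split it into halves $i,j<2^h$. Write $\tau(i,j)$ for the table entry. By copying and rotating, arrange the string as $i\,j\,z$, where $z$ is the old string followed by a zero. Then proceed as follows.

- Read and delete $i$, and append the two-bit blocks $(0,\tau(i,t))$ for $0\le t<2^h$.
- Read and delete $j$, and change the first bit of block $j$ to one.
- Rotate $z$ to the end.
- Read and delete the blocks one at a time. On reading $(1,1)$, change the last bit of $z$ to one.

The result is the old string followed by $\tau(i,j)$. The cost is $O(2^h+(h+1)W)$.

**(4) An equivalent matrix in every cell.** This step follows the outline of [10]. First find the largest entry of $Z$, starting from its most significant bit. Initially all cells are candidates. At each bit, count the candidates that have a one. If there are any, record a one and discard the other candidates; otherwise record a zero. Give the surviving cells rank one and repeat with the unranked cells, $d$ times in all. After $O(m)$ gates and sums, each cell knows its rank $\rho_c\in[d]$ and the list of distinct entries of $Z$.

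There are finitely many pairs $(\rho,c)$, independently of $m$. Each cell can store $\chi^t(\rho,c)$ as a one-hot vector, and pooled sums of its bits determine $\chi^{t+1}(\rho,c)$. After a bounded number of rounds, the color determines the equivalence class of $(\rho,c)$. A fixed circuit then outputs a representative $(\rho',c')$ of this class. Replace the ranks in $\rho'$ by the listed values, using $O(m)$ gates. By Lemma A.1(a), cell $c$ now holds a pair $(Z',c')\equiv(Z,c)$.

**(5) Evaluation.** Each cell evaluates the given circuit on its pair $(Z',c')$. It then deletes all bits except the output and rescales. Apart from the temporary blocks in step (3), the strings have length $O(S)$. The total cost is $O(S^2+T)$, and hypothesis (2) gives the error bound. ∎

### B.3 Reversible Simulation

**Lemma B.4.** *There is a reversible map $\Psi_\nu$ of length $O(S^2+T)$ with the following properties for $X\in K$ and $\|v\|\le2$.*

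*(a) The first component of $\Psi_\nu(X,v)$ is within $\gamma$ of $X$.*

*(b) If $X\in K_\nu$, then $\Psi_\nu(X,v)=(X,v-g_\nu(X))$.*

*Proof.* Append an identity step to the program of Lemma B.3, so that its last two states equal $g_\nu(X)$. For $\eta>0$, let $\Phi$ be the composition of the reversible maps
$$(u,v)\mapsto(H_t(u)+\eta v,\ u).$$
Its length is $O(S^2+T)$.

By compactness, there is $0<\kappa\le2^{-m-2}$ such that each $\phi_t$ is constant within distance $\kappa$ of each entry of $w^t$, for all $X\in K_\nu$. As $\eta\to0$, the state after $t\ge1$ steps from $(X,0)$ tends to $(w^t,w^{t-1})$, uniformly on $K_\nu$. Fix $\eta$ so that all these errors are below $\kappa/2$.

A sufficiently small perturbation of $(X,0)$ now changes no value of any $\phi_t$. Hence, uniformly for $X\in K_\nu$ and small $y$,
$$\Phi(X,y)=\Phi(X,0)+(D_1y,D_2y).\tag{4}$$
The operators $D_1,D_2\in\mathcal A$ come from composing the linear maps $(u,v)\mapsto(A_tu+\eta v,u)$. In particular, they do not depend on $X$.

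By Lemma B.2, there is a PL function $\theta$ with $\ell(\theta)=O(m^2)$ and
$$\theta(t)=t-2^{-m}\Delta(2^mt)\quad\text{on }[-3,3].$$
It sends every point within $\kappa$ of an element of $2^{-m}\mathbb Z\cap[-2,2]$ to that element.

For $\delta>0$, let $\Sigma_\delta$ first subtract $\delta D_1\theta(v)$ from $u$, and then subtract $\delta D_2\theta(u)$ from $v$. Let $R_\delta(u,v)=(u,\delta v)$, and set
$$\Psi_\nu=R_\delta^{-1}\circ\Phi^{-1}\circ\Sigma_\delta\circ\Phi\circ R_\delta.$$

For $X\in K_\nu$ and small $\delta$, both evaluations of $\theta$ return $g_\nu(X)$. By (4), $\Sigma_\delta$ therefore sends $\Phi(X,\delta v)$ to $\Phi(X,\delta(v-g_\nu(X)))$. This proves (b).

For arbitrary $X\in K$, the map $\Sigma_\delta$ moves $\Phi(X,\delta v)$ by an amount that tends to zero uniformly with $\delta$. The map $\Phi^{-1}$ is Lipschitz and independent of $\delta$, and $R_\delta^{-1}$ preserves the first component. This proves (a) for small $\delta$. ∎

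### B.4 Combining the Grids

Let $\beta_\nu$ equal one within distance $2\gamma$ of $\Gamma_\nu$, zero at distance at least $3\gamma$, and be linear in between. By Lemma B.2, it agrees on $[-1,2]$ with a PL function whose shear has length $O(m^2)$. We use that function and only evaluate it on $[-1,2]$.

Choose $\Lambda$ larger than the norm of the second component of $\Psi_\nu(X,v)$, for all $X\in K$ and $\|v\|\le2$. Put
$$r(u)=\Lambda\sum_{c\in\Omega}\beta_\nu(u_c).$$
Choose an integer $h=O(m)$ with $4a^h\le2^{-m-1}$, and let $\lambda^h$ be the $h$-fold iterate of $\lambda$. Let $Q_\nu$ fix $u$ and perform
$$v\leftarrow\lambda^h(v+r(u))-r(u),\qquad\text{then}\qquad v\leftarrow r(u)-\lambda^h(r(u)-v).$$
This map is reversible of length $O(m^2)$. When $r(u)\ge0$, it fixes the entries of $v$ in $[-r(u),r(u)]$ and moves the others toward that interval without crossing it. When $r(u)=0$, it multiplies $v$ by $a^h$.

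Apply $\Psi_\nu^{-1}\circ Q_\nu\circ\Psi_\nu$ to $(X,v)$, where $X\in K$ and $\|v\|\le2$.

- Suppose $X\notin K_\nu$. By Lemma B.4(a), some entry of the first component of $\Psi_\nu(X,v)$ is within $2\gamma$ of $\Gamma_\nu$. Thus $r\ge\Lambda$ and $Q_\nu$ does nothing. The result is $(X,v)$.
- Suppose $X\in K_\nu$. By Lemma B.4(b), the state after $Q_\nu$ is $(X,v'-g_\nu(X))$, where each $v'_c$ lies between $v_c$ and $g_\nu(X)_c$. Since $\|v'\|\le2$, the same lemma shows that the result is $(X,v')$. If moreover $r(X)=0$, then $\|v'-g_\nu(X)\|\le2^{-m-1}$.

Start from $(X,0)$ and apply these maps for $\nu=0,\dots,p-1$. Distinct grids are at least $6\gamma$ apart, so each entry of $X$ is closer than $3\gamma$ to at most one of them. Since $p>d$, some stage has $X\in K_\nu$ and $r(X)=0$. After that stage,
$$|v_c-f(X)_c|\le\varepsilon+2^{-m-1}\qquad(c\in\Omega_C).$$
Later stages preserve this bound, because they only move $v_c$ toward points within $\varepsilon$ of $f(X)_c$.

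The whole composition has length $O(S^2+T)$. Approximate it within $2^{-m-1}$ on $K\times\{0\}$ by a network as in Section B.1, and output the label block of $v$. This proves Proposition 5.1. ∎

## C Proofs of the Results in Section 4

### C.1 Proof of Theorem 4.1

Lemma A.1(c) gives (i)⇒(ii).

For (iii)⇒(i), recall that linear combinations of the functions $\sigma(\alpha t+\beta)$ are dense in the continuous functions on any compact interval [19]. Replace each occurrence of $\lambda$ by such a combination.

For (ii)⇒(iii), rescale so that $K\subset[0,1]^\Omega$ and $|f|\le1$. Let $\omega_m$ be the supremum of $|f(X)_c-f(X')_{c'}|$ over $X,X'\in K$ and label cells $c,c'$ for which there exist $(Z,c)\equiv(Z',c')$ with $\|Z-X\|,\|Z'-X'\|\le2^{-m}$. Compactness, Lemma A.1(b) and (ii) imply $\omega_m\to0$.

To define $g(Z',c')$, choose any $X,Z,c$ as in (2) and round $f(X)_c$ to $2^{-m}\mathbb Z$. Use zero if no such choice exists. Then (2) holds with error $\omega_m+2^{-m}$. The domain of $g$ is finite, so a circuit computes it. Apply Proposition 5.1 and let $m\to\infty$. ∎

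### C.2 The Upper Bound in Theorem 4.3

We need tables that pay only for the addresses actually used. The following is the fingerprinting construction of [20].

**Lemma C.1.** *Every Boolean function on a set of $n\ge1$ keys in $\{0,1\}^w$ is computed on those keys by a table circuit of size $O(w^3)$ and weight $O(\sqrt n)$.*

*Proof.* Choose $h$ with $4n\le2^h<8n$. Under a random linear map $\mathbb F_2^w\to\mathbb F_2^h$, two distinct keys collide with probability $2^{-h}$. So for some such map, at most $n/4$ keys take part in a collision. Use two tables indexed by the hash value. One says whether exactly one key has this hash value, and the other gives the function value of that key.

Repeat with the colliding keys until none remain. On an input key, return the value from the first level whose first table says yes. This is precisely the level at which the key was removed. There are $O(w)$ levels, each of size $O(w^2)$, and level $i$ has weight $O(2^{-i}\sqrt n)$. ∎

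Fix $f\in\mathcal H^s$ and an integer $J\ge1$, and put $m=\lceil J\max(s,1)\rceil$. Let $K'$ be the set of points within $2^{-m}$ of a rearrangement of the entries of a point of $K$. For $0\le j\le J$, only $O(n_j)$ half-open dyadic cubes of side $2^{-j}$ meet $K'$.

Fix a label cell $c'$. For such a cube $Q$, let $z_Q$ be its lowest corner, and let $P_Q$ be the Taylor polynomial of degree $q$ of $f(\cdot)_{c'}$ at $z_Q$. Let $Q^+$ be the parent cube, with $P_{Q^+}=0$ when $j=0$. Write
$$P_Q(Z)-P_{Q^+}(Z)=\sum_{|\alpha|\le q}b_{Q,\alpha}\big(2^j(Z-z_Q)\big)^\alpha.$$
Taylor's theorem for $\partial^\alpha f$, or the norm bound when $j=0$, gives $|b_{Q,\alpha}|\lesssim2^{-js}$.

Round these coefficients to multiples of $2^{-\lceil Js\rceil-(J-j)}$. Each is then described by $O(J-j+1)$ bits. Store each bit by Lemma C.1, using the position of $Q$ as the key.

Given $(Z',c')$ with $Z'\in K'$, the circuit retrieves the coefficients of the $J+1$ cubes containing $Z'$ and sums the corresponding polynomials. Without rounding, this sum telescopes to a Taylor polynomial with error $O(2^{-Js})$. The rounding errors form a geometric series with sum $O(2^{-Js})$. The circuit outputs the nearest element of $2^{-m}\mathbb Z\cap[-2,2]$.

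Let $X,Z,c,Z',c'$ be as in (2). Then $Z'\in K'$ by Lemma A.1(a). Since $f$ respects colors,
$$|f(Z')_{c'}-f(X)_c|=|f(Z)_c-f(X)_c|\lesssim2^{-m\min(s,1)}\le2^{-Js}.$$
So (2) holds with error $O(2^{-Js})$.

We used Lemma C.1 $O(J^2)$ times, with keys of $O(J)$ bits. The arithmetic takes $O(J^3)$ gates. Hence
$$S\lesssim J^5,\qquad T\lesssim\sum_{j\le J}(J-j+1)\sqrt{n_j}.$$
Proposition 5.1 gives the depth in (1), with error $O(2^{-Js})$. To make the error at most $\varepsilon$, increase the $J$ of the theorem by a constant. Since $n_{j+1}\le2^dn_j$, the depth bound changes by a constant factor.

If $n_j=O(2^{jk})$, the bound is
$$O\Big(2^{Jk/2}\sum_{i\ge0}(i+1)2^{-ik/2}+J^{10}\Big)=O(\varepsilon^{-k/2s}).\qquad∎$$

### C.3 The Lower Bound in Theorem 4.3

We adapt the usual VC-dimension argument [11] to targets that respect colors. Let $0<r\le1$. Choose a maximal family $X_1,\dots,X_n\in K$ such that $\|\pi X_i-X_j\|>2r$ for all $i\ne j$ and all permutations $\pi$ of the $d$ cells. Maximality gives $\mathcal N(K,2r)\le d!\,n$.

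Fix a smooth function $\psi\ge0$ supported in the open unit ball, with $\psi(0)=1$. Put
$$\psi_i(X)=\sum_\pi\psi\big((\pi X-X_i)/r\big).\tag{5}$$
These functions have disjoint supports and satisfy $\psi_i(X_i)\ge1$. Their derivatives of order $j\le\lceil s\rceil$ are $O(r^{-j})$. They depend only on the multiset of entries, so they respect colors by Lemma A.1(a).

Consequently, for a small constant $\kappa>0$ and any choice of signs, the target whose entries all equal $\kappa r^s\sum_i\pm\psi_i$ lies in $\mathcal H^s$. Take $r=(2\varepsilon/\kappa)^{1/s}$. If $r>1$, then $n_J=O(1)$ and there is nothing to prove. Otherwise, an architecture that approximates $\mathcal H^s$ within $\varepsilon$ shatters $X_1,\dots,X_n$ by the sign of one output entry.

A class with $W$ real parameters, evaluated by $t$ arithmetic operations and comparisons, has VC dimension $O(Wt)$ [21]. A ReLU or leaky ReLU TSNet with $W$ weights has $t=O(W)$. Therefore
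$$W^2\gtrsim n\gtrsim\mathcal N(K,2r)\gtrsim n_J.$$
On $K$, all networks of width two and depth at most $L$ can be padded to one architecture with $W=O(L)$. This gives the lower bound in (1). ∎

### C.4 Proof of Proposition 4.2

We use a topological obstruction of the kind in [15, 22]. Choose a closed ball in $K$ whose center has distinct entries. Make it so small that its images under permutations of the cells are disjoint. Formula (5) gives a smooth target that respects colors, equals one at the center, and vanishes on the boundary.

Every one-channel affine layer is a limit of invertible ones. Every monotone continuous activation is a locally uniform limit of strictly monotone ones. So each output entry of a width-one TSNet is a locally uniform limit of continuous open maps $\mathbb R^\Omega\to\mathbb R$. An open map attains its maximum over the ball on the boundary, and this property passes to uniform limits. The error is therefore at least $1/2$. ∎

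### C.5 Proof of Corollary 4.4

By Lemma A.1(d), every equivariant target on $K\subset\mathcal U$ respects colors, so Theorem 4.1 applies.

For the rate, choose a smooth $G$-invariant function $\zeta$ with compact support in $\mathcal U$ and $\zeta=1$ on $K$. If $f$ is equivariant with finite $C^s$ norm, then so is $\zeta f$. Moreover, $\zeta f$ respects colors on all of $\mathbb R^\Omega$. Indeed, by Lemma A.1(d), two equivalent pairs either lie in one orbit or have both matrices outside $\mathcal U$, where $\zeta f$ vanishes. Rescale the input and output, and apply the upper bound of Theorem 4.3. ∎
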